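\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\OO{\mathcal{O}}
\def\Reg{\mathcal{R}_N}
\def\one{\mathbf{1}}

\title[The Price of a Hidden Transmission Rate]{The Price of a Hidden Transmission Rate in a Stochastic Lockdown Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Federico and Ferrari studied optimal lockdowns for an SIR epidemic whose transmission rate is a controlled diffusion. Their rule uses the current value of that rate, which in a population of $N$ individuals has to be inferred from counts. We determine how close to their minimal cost $V$ a planner can then get. We work in their mean-reverting model with quadratic costs, from a fixed interior initial state, and under an explicit bound on the volatility relative to the discount rate, which their baseline calibration satisfies. A planner who sees the whole state has minimal cost $V+O(1/N)$. For a planner who sees only infections and removals it is $V+(\Gamma_1+o(1))N^{-1/2}$, and for one who sees only removals it is $V+(\Gamma_2+o(1))N^{-1/4}$. We identify the constants $\Gamma_1,\Gamma_2$ and prove that they are strictly positive. The lower bounds hold for all policies based on the respective data, and moving-window rules show that they are sharp.
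\end{abstract}

\maketitle

\noindent\textbf{MSC2020 subject classification}: 93E20, 93E11, 92D30, 60G55.

\section{Introduction}

A lockdown rule can only use what the policymaker knows. In the model of Federico and Ferrari \cite{FF}, the transmission rate $\beta$ of an SIR epidemic is a diffusion whose drift is lowered by costly restrictions. The optimal restriction depends on the susceptible share $S$, the infected share $I$, and the current value of $\beta$. With a continuum of individuals this is harmless, since the curve of the removed (recovered or dead) gives $I$ after one differentiation and $\beta$ after two. In a finite population that curve is a counting process, and the argument breaks down. Both the finite population and the partial detectability of $\beta$ are left open in \cite[Remark 2.2 and Section 5]{FF}. We take them together and ask how much of the optimality result of \cite{FF} survives.

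Inference on a hidden, randomly varying transmission rate is well developed. Diffusive rates are fitted to incidence data in \cite{DKB}; particle filters for a stochastic SIR model are studied in \cite{CDF}; and \cite{PDZ} compares case and death curves through their Fisher information. On the control side, \cite{MOW} treats undetected infections by an extended Kalman filter and numerical dynamic programming. These works do not bound from below the cost of every policy based on given data.

The closest mathematical results concern small observation noise. Lower bounds on filtering errors go back to \cite{BZ}. Asymptotically efficient filters are constructed in \cite{Picard} for a directly observed diffusion, and the case of a diffusion observed through its integral is treated in \cite{MP}. Our two time scales are those of these papers. Optimal moving-window weights appear in \cite{FN}, and approximate filters yield nearly optimal controls in \cite{HZ}. Our constants have the form familiar from linear-quadratic control, where the loss is a weighted integral of the filter variance (cf.\ \cite{Wonham}). For fully observed mean field control without convexity, \cite{Cecchin} obtains the rate $N^{-1/2}$ in finite state spaces, and \cite{CJMS} obtains $1/N$ for diffusions in the region where the limiting value is smooth.

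We consider the case study of \cite{FF}, with a mean-reverting rate, quadratic costs and an infinite horizon. The initial state is fixed and interior, and the volatility is not too large relative to the discount rate (Assumption \ref{ass}). Theorem \ref{thm:main} compares three planners with the continuum value. Randomness of the individual events changes the minimal cost only by $O(1/N)$. Hiding $\beta$ costs $(\Gamma_1+o(1))N^{-1/2}$, even if every infection and removal is reported at once. Hiding the infections as well costs $(\Gamma_2+o(1))N^{-1/4}$. Each constant is half the expected discounted integral of the local variance of the optimal lockdown, multiplied by an explicit information lag, and both are strictly positive. We know of no earlier determination of these losses, or of their orders, for a controlled epidemic.

Filtering asymptotics alone do not give this result. The problem is not convex, so the usual finite-population error could be as large as the effect we want to measure. The policy also changes the data it will receive. Finally, the information rate vanishes with $I$, and the volatility of $\beta$ vanishes at both ends of its range. We deal with these points through weighted second-derivative bounds for the value function, and through moment and posterior estimates that are uniform over policies.

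Section \ref{sec:setting} describes the models and Section \ref{sec:main} proves the theorem. Section \ref{sec:case} evaluates the lags for the calibration of \cite{FF}, and Section \ref{sec:concl} concludes. Technical proofs are in Appendix \ref{sec:app}.

\section{Problem Formulation}\label{sec:setting}

\subsection{The Continuum Model}
Fix positive constants $\alpha,\vartheta,\gamma,\sigma_0,\lambda,k,L,\bar y$ and $\bar\beta\in(0,\gamma)$, with $kL\le\vartheta\bar\beta$. Put
$$b(z,\xi):=\vartheta(\bar\beta-z)-k\xi,\qquad \sigma(z):=\sigma_0z(\gamma-z),\qquad C(y,\xi):=(y/\bar y)^2+\tfrac12\xi^2 .$$
The case study in \cite[Section 4]{FF} has $\bar\beta=\widehat\beta L$ and $k=\vartheta\widehat\beta$. Given a Brownian motion $W$ and a progressively measurable lockdown $\xi$ with values in $[0,L]$, the state $Q=(S,I,\beta)$ solves
\begin{gather}
\d S_t=-\beta_tS_tI_t\,\d t,\qquad \d I_t=(\beta_tS_t-\alpha)I_t\,\d t,\label{eq:SI}\\
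\d\beta_t=b(\beta_t,\xi_t)\,\d t+\sigma(\beta_t)\,\d W_t.\label{eq:beta}
\end{gather}
It starts from a point $q=(x,y,z)$ of $\OO:=\{x,y>0,\ x+y<1,\ 0<z<\gamma\}$. As in \cite[Proposition A.3]{FF}, $\beta$ lies between the solutions with $\xi\equiv L$ and $\xi\equiv0$, which never leave $(0,\gamma)$. Thus $Q$ stays in $\OO$. Adding the equations in \eqref{eq:SI} gives $\int_0^\infty I_t\,\d t\le1/\alpha$. The value function is
$$V(q):=\inf_\xi\E\int_0^\infty e^{-\lambda t}C(I_t,\xi_t)\,\d t .$$
The same formula gives $V=0$ if $y=0$, and $V=(y/\bar y)^2/(\lambda+2\alpha)$ if $x=0$.

Let $x_c:=\alpha/\bar\beta$ be the herd immunity threshold, and $\kappa:=x_c/\vartheta$. The following is in force throughout.

\begin{assumption}\label{ass}
One has $\lambda>\lambda_0$, where $\lambda_0:=\frac12\kappa^2\max\sigma^2=\frac12\big(\frac{\alpha\sigma_0\gamma^2}{4\vartheta\bar\beta}\big)^2$.
\end{assumption}

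\begin{remark}
When $S=x_c$ and $\xi=0$, the process $\log I+\kappa\beta$ has no drift, and its variance rate is at most $2\lambda_0$. The assumption ensures that discounting outweighs long excursions of $I$ to very low levels, where counts carry little information and a finite epidemic may die out.
\end{remark}

\subsection{Three Social Planners in a Finite Population}
We use the Markov chain sketched in \cite[Remark 2.2]{FF}, with the usual scaling of the rates. The numbers $A^1$ of infections and $A^2$ of removals have intensities $N\beta_tS_{t-}I_{t-}$ and $N\alpha I_{t-}$. They are obtained by thinning two independent Poisson random measures, independent of $W$. The rate $\beta$ still solves \eqref{eq:beta}, while
$$S_t=x_N-A^1_t/N,\qquad I_t=y_N+(A^1_t-A^2_t)/N,\qquad R_t:=1-S_t-I_t .$$
We write $Q^N$ for this state when it must be distinguished from the continuum one, and $(\mathcal F_t)$ for the filtration of the three noises. Fix $q_0=(x_0,y_0,z_0)\in\OO$. The initial state is $q_N:=(x_N,y_N,z_0)$, with $x_N=\lfloor Nx_0\rfloor/N$ and $y_N=\lfloor Ny_0\rfloor/N$. It is known to the planner, as are all parameters.

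We consider three classes of $[0,L]$-valued policies:
\begin{itemize}
\item $\mathcal A^0_N$: all $(\mathcal F_t)$-progressively measurable processes;
\item $\mathcal A^1_N$: progressively measurable functionals of the path of $(A^1,A^2)$;
\item $\mathcal A^2_N$: progressively measurable functionals of the path of $A^2$.
\end{itemize}
In the last two cases the controlled system is constructed uniquely from one jump to the next. Set
$$J_N(\xi):=\E\int_0^\infty e^{-\lambda t}C(I^N_t,\xi_t)\,\d t,\qquad V^n_N:=\inf_{\xi\in\mathcal A^n_N}J_N(\xi),\quad n=0,1,2 .$$
Independent randomization would not lower these values, as one sees by conditioning on it.

\section{The Price of Partial Observation}\label{sec:main}

Below, $N$ is large and $K$ denotes constants independent of $N$, of the state and of the control. By Assumption \ref{ass} we can fix $p\in(1,2]$, $\eta\in(0,L/2)$ and $\lambda_1$ such that
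\begin{equation}\label{eq:const}
p^2\lambda_0+p\eta(\gamma+\kappa k)<\lambda_1<\lambda .
\end{equation}
Let $\rho(q):=y$ if $x<x_c+\eta$, and $\rho(q):=1$ otherwise. We also use the coordinates $X:=(x,\log y)$, whose range is convex. The generators of the two models are $\mathcal G^\xi=Y+b\,\partial_z+\frac12\sigma^2\partial_{zz}$ and $\mathcal G^\xi_N=Y_N+b\,\partial_z+\frac12\sigma^2\partial_{zz}$, where
\begin{align*}
Yf&:=xyz(f_y-f_x)-\alpha yf_y,\\
Y_Nf&:=Nxyz\big[f(x-\tfrac1N,y+\tfrac1N,z)-f(q)\big]+N\alpha y\big[f(x,y-\tfrac1N,z)-f(q)\big].
\end{align*}
The dynamic programming equation of the continuum problem is
\begin{equation}\label{eq:HJB}
\lambda V=YV+\tfrac12\sigma^2V_{zz}+\min_{\xi\in[0,L]}\big(C(y,\xi)+b(z,\xi)V_z\big)\quad\text{on }\OO .
\end{equation}
Put $\psi:=kV_z$ on $\OO$ and $\psi:=0$ elsewhere. The minimizer in \eqref{eq:HJB} is $\widehat\xi:=\Pi\psi$, where $\Pi$ is the projection onto $[0,L]$. The loss from choosing $\xi$ instead is
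$$G(q,\xi):=\big(\tfrac12\xi^2-\xi\psi(q)\big)-\big(\tfrac12\widehat\xi(q)^2-\widehat\xi(q)\psi(q)\big).$$
Strong convexity and the identity $G(q,\Pi a)=\int_a^{\psi(q)}(\Pi u-\Pi a)\,\d u$ give
\begin{equation}\label{eq:G}
G(q,\xi)\ge\tfrac12(\xi-\widehat\xi(q))^2,\qquad G(q,\Pi a)\le\tfrac12(a-\psi(q))^2\quad(a\in\mathbb R).
\end{equation}

We need bounds on $V$ with explicit behavior near $\partial\OO$. They are proved in the appendix, without using the regularity statements of \cite{FF}.

\begin{proposition}\label{prop:reg}
\begin{itemize}
\item[(i)] $V\in C^1(\OO)$, $V_{zz}$ exists and is continuous, and \eqref{eq:HJB} holds pointwise. Moreover,
$$V+|D_XV|+|V_z|\le K\rho,\qquad |V_{zz}|\le K\rho\sigma^{-2},\qquad |D^2_XV|\le K\rho\sigma^{-4},$$
the last being a bound on the local Lipschitz constant of $D_XV(\cdot,z)$.
\item[(ii)] If $|X-X'|\le1$ and $\rho_*$ is the supremum of $\rho$ on $[X,X']$, then
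$$|\psi(X,z)-\psi(X',z)|\le K\rho_*\,\sigma(z)^{-1}|X-X'|^{1/2}.$$
\item[(iii)] There is $y_*>0$ such that $|\psi|\le\eta/2$ whenever $y\le2y_*$.
\item[(iv)] The system \eqref{eq:SI}--\eqref{eq:beta} with $\xi_t=\widehat\xi(Q_t)$ has a weak solution, unique in law. On bounded time intervals its law is equivalent to the uncontrolled one.
\end{itemize}
\end{proposition}

Let $Q^\star$ be that solution started at $q_0$. For the finite model define the \emph{regret} and a weight by
$$\Reg(\xi):=\E\int_0^\infty e^{-\lambda t}G(Q^N_t,\xi_t)\,\d t,\qquad w_N(q):=\frac1{\sigma^4(z)}\Big(\frac1{(x+1/N)^2}+\frac{\one_{\{x>x_c\}}}{y+1/N}\Big).$$
Lemma \ref{lem:lyap} shows that for every policy, every $a>0$ and $r\in\{1,p\}$,
\begin{equation}\label{eq:lyap}
\E\int_0^\infty e^{-\lambda t}\log\big(1+a\,w_N^r(Q^N_t)\big)\,\d t\le K\big(a+\mathcal B_N(\xi)\big),
\end{equation}
where $\mathcal B_N(\xi):=\int_0^\infty e^{-\lambda t}\,\P(\xi_t>\eta,\ I^N_t\le y_*)\,\d t$. This lets us replace the cost by the regret.

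\begin{proposition}\label{prop:regret}
\begin{itemize}
\item[(i)] For each $\delta>0$ there is $K_\delta$ such that, for all $\xi\in\mathcal A^0_N$,
$$|J_N(\xi)-V(q_0)-\Reg(\xi)|\le\delta\,\Reg(\xi)+K_\delta/N .$$
\item[(ii)] If $\Reg(\xi^N)\to0$, the states controlled by $\xi^N$ converge in law to $Q^\star$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Equation \eqref{eq:HJB} also holds when $x=0$ or $y=0$. It\^o's formula therefore gives
$$J_N(\xi)=V(q_N)+\Reg(\xi)+\E\int_0^\infty e^{-\lambda t}(Y_N-Y)V(Q^N_t)\,\d t,$$
and $V(q_N)=V(q_0)+O(1/N)$. We claim that $|(Y_N-Y)V|\le K\min(1,w_N/N)$. Let $x>0$ and $y\ge2/N$. The total jump rate is at most $KNy$. Along a jump, the first and second derivatives of $V$ in $(x,y)$ are at most $K\rho(q)/y$ and $K\rho(q)\sigma^{-4}/y^2$. Hence $|(Y_N-Y)V|\le K\rho\min(1,\sigma^{-4}/(Ny))$. For $y=1/N$ the same bound follows from $V+|YV|\le K\rho$. Since $\rho/y\le K\sigma^4w_N$, the claim holds in these cases. For $x=0$ or $y=0$ it follows from the explicit values of $V$.

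By concavity, $\min(1,s)\le\log(1+ms)/\log(1+m)$ for $s\ge0$ and $m>0$. Also $\mathcal B_N\le8\eta^{-2}\Reg$, by \eqref{eq:G} and Proposition \ref{prop:reg}(iii). Thus \eqref{eq:lyap}, with $r=1$ and $a=m/N$, bounds the modulus of the last integral by $K(m/N+\Reg(\xi))/\log(1+m)$. Take $m$ large.

(ii) The drifts and $\sigma$ are bounded, and the martingale parts of $S^N,I^N$ tend to zero. So the states are tight, and every limit is continuous and satisfies \eqref{eq:SI}. By comparison with the constant controls, the limit stays in $\OO$, where $\widehat\xi$ is continuous. By \eqref{eq:G}, $\xi^N-\widehat\xi(Q^N)\to0$ in $L^2(e^{-\lambda t}\d t\otimes\P)$. Hence the limit solves the martingale problem of $Q^\star$, and Proposition \ref{prop:reg}(iv) identifies it.
\end{proof}

We next study what the counts reveal over a short period. Fix $n\in\{1,2\}$ and set
\begin{equation}\label{eq:omega}
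\eps:=N^{-\frac1{2n}},\qquad \omega_1:=\sigma(z)\sqrt{xy/z},\qquad \omega_2:=\big(\alpha x^2y\,\sigma^2(z)\big)^{1/4},\qquad d_n:=\frac{\sqrt n}{\omega_n}.
\end{equation}
Start the finite system from any state $q$, and let $B_u:=\eps^{-1/2}W_{\eps u}$. In the next formulas $O(\cdot)$ refers to the $L^4$-norm of the supremum over $u$ in a fixed bounded interval, uniformly in $q$ and in the control. By the Burkholder--Davis--Gundy inequality, $\beta_{\eps u}-z=O(\eps^{1/2})$, and the martingale parts of $S_{\eps u},I_{\eps u}$ are $O(\sqrt{\eps/N})=O(\eps^{n+1/2})$. Substitution in the dynamics yields
\begin{equation}\label{eq:exp}
\begin{aligned}
\beta_{\eps u}&=z+\eps^{1/2}\sigma(z)B_u+O(\eps),\\
(S,I)_{\eps u}&=(x,y)+\eps u\,(-xyz,\ xyz-\alpha y)+O(\eps^{3/2}),\\
(\beta SI)_{\eps u}&=xyz+\eps^{1/2}xy\sigma(z)B_u+O(\eps),\\
I_{\eps u}&=y+\eps uy(xz-\alpha)+\eps^{3/2}xy\sigma(z)\textstyle\int_0^uB_r\,\d r+O(\eps^2)\quad\text{if }n=2.
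\end{aligned}
\end{equation}

For $\omega>0$ let $f_u:=\omega B_u$ if $n=1$, and $f_u:=\omega^2\int_0^uB_r\,\d r$ if $n=2$. Let $\Sigma_n(T,\omega)$ be the conditional variance of $B_T$ given $(\int_0^uf_r\,\d r+B'_u)_{u\le T}$, where $B'$ is an independent Brownian motion. This linear system is controllable and observable, so its error covariance converges to the positive definite solution of the algebraic Riccati equation \cite{KB}. For $n=1$ that equation is $\omega^2P^2=1$. For $n=2$ it reads $2P_{12}=\omega^4P_{11}^2$, $P_{22}=\omega^4P_{11}P_{12}$, $\omega^4P_{12}^2=1$, so that $P_{22}=\sqrt2/\omega$. Hence
\begin{equation}\label{eq:ric}
\lim_{T\to\infty}\Sigma_n(T,\omega)=\sqrt n/\omega .
\end{equation}

\begin{proposition}\label{prop:post}
Fix $T>0$. Start the finite systems from states converging to $q\in\OO$, under any policies in $\mathcal A^n_N$. Let $\theta_N$ be any functions of the counts observed up to time $T\eps$. If $\mathcal N$ is a centered Gaussian variable with variance $\Sigma_n(T,\omega_n(q))$, then
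$$\liminf_{N\to\infty}\P(|B_T-\theta_N|>a)\ge\P(|\mathcal N|>a),\qquad a>0 .$$
\end{proposition}

\begin{proof}
The process $u\mapsto A^n_{\eps u}$ has intensity $\Lambda=N\eps\beta SI$ if $n=1$, and $\Lambda=N\eps\alpha I$ if $n=2$. With $(x,y,z)$ the starting state, define the deterministic intensity
$$\bar\Lambda_u:=N\eps xyz\quad(n=1),\qquad \bar\Lambda_u:=N\eps\alpha y\big(1+\eps u(xz-\alpha)\big)\quad(n=2).$$
Under a reference measure $\bar\P$, let $A^n_{\eps u}$ be a Poisson process of intensity $\bar\Lambda$, independent of $W$ and of the random measure driving the other count. Keep the policy and all other equations, truncating $S$ and $I$ to $[0,1]$ in the intensities. Under $\bar\P$ the observations are independent of $B$. This is clear for $n=2$. For $n=1$ it holds because $A^2$ is a function of $A^1$ and of its own random measure.

The ratio $\Lambda/\bar\Lambda$ is bounded. By Girsanov's theorem for point processes \cite[Chapter VI]{Bremaud}, the true law of $(W,A^1,A^2)$ has density
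$$Z=\prod_{\text{jump times }u\le T}\frac{\Lambda_u}{\bar\Lambda_u}\ \exp\Big(-\int_0^T(\Lambda_u-\bar\Lambda_u)\,\d u\Big).$$
The derivation of \eqref{eq:exp} is also valid under $\bar\P$. Since $N\eps^{2n}=1$, it shows that $f^N:=(\Lambda-\bar\Lambda)/\bar\Lambda^{1/2}$ satisfies $\sup_{u\le T}|f^N_u-f_u|\to0$ in $L^2(\bar\P)$, where $\omega=\omega_n(q)$. Let $\d M_u:=(\d A^n_{\eps u}-\bar\Lambda_u\d u)/\bar\Lambda_u^{1/2}$. Then $\langle M\rangle_u=u$, and $M$ converges in law to a Brownian motion because $\min\bar\Lambda\to\infty$. Expanding $\log(1+f^N/\bar\Lambda^{1/2})$ to second order gives, in $\bar\P$-probability,
$$\log Z=\log\widetilde Z+o(1),\qquad \widetilde Z:=\exp\Big(\int_0^Tf_u\,\d M_u-\frac12\int_0^Tf_u^2\,\d u\Big).$$
Indeed, the cubic remainder and the martingale $\int(f^N)^2\bar\Lambda^{-1/2}\d M$ are both of order $(N\eps)^{-1/2}$ in probability.

Condition on the observations. Integration by parts gives $\int f\,\d M=\int m\,\d B$, with $m_u=\omega(M_T-M_u)$ for $n=1$ and $m_u=\omega^2\int_u^T(M_T-M_r)\,\d r$ for $n=2$. So $\chi(M):=\bar\E[\widetilde Z\mid M]$ is a fixed functional of $M$, continuous in the supremum norm. Moreover, $\widetilde Z$ is bounded in $L^2(\bar\P)$ on each event $E_j:=\{\|M\|_\infty<j\}$. Consequently $\bar\E[(\widetilde Z-Z)^+\one_{E_j}]\to0$.

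Wiener measure weighted by $\widetilde Z/\chi(M)$ is Gaussian. Its covariance does not depend on $M$, which enters only the linear term of the exponent. By Bayes' formula for the linear model above, the variance of $B_T$ under it is $\Sigma_n(T,\omega)$. Among intervals of length $2a$, the one centered at the mean has the largest Gaussian mass. Therefore
\begin{align*}
\P(|B_T-\theta_N|>a)&\ge\bar\E\big[\widetilde Z\,\one_{E_j}\one_{\{|B_T-\theta_N|>a\}}\big]-o(1)\\
&\ge\P(|\mathcal N|>a)\,\bar\E[\chi(M)\one_{E_j}]-o(1).
\end{align*}
The lower limit of the last expectation is at least $\E[\chi(B')\one_{\{\|B'\|_\infty<j\}}]$. This increases to $\E\chi(B')=1$ as $j\to\infty$.
\end{proof}

We come to the main result. With $d_n$ as in \eqref{eq:omega} and $\psi=kV_z$, define
\begin{equation}\label{eq:Gamma}
\Gamma_n:=\frac12\,\E\int_0^\infty e^{-\lambda t}\big(d_n\,\sigma^2\psi_z^2\,\one_{\{0<\psi<L\}}\big)(Q^\star_t)\,\d t,\qquad n=1,2.
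\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and fix $q_0\in\OO$. As $N\to\infty$:
\begin{itemize}
\item[(i)] $V^0_N=V(q_0)+O(1/N)$.
\item[(ii)] The constants $\Gamma_1,\Gamma_2$ belong to $(0,\infty)$, and
$$V^1_N=V(q_0)+\frac{\Gamma_1+o(1)}{N^{1/2}},\qquad V^2_N=V(q_0)+\frac{\Gamma_2+o(1)}{N^{1/4}}.$$
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Proof of (i).} Since $\widehat\xi$ is locally Lipschitz in $z$, the feedback $\xi_t=\widehat\xi(Q^N_t)$ defines a policy in $\mathcal A^0_N$. Its regret is zero, and every regret is nonnegative. Apply Proposition \ref{prop:regret}(i) with $\delta=1$.

\medskip
\emph{Proof of (ii) -- Step 1: the lower bound.} Positivity of $\Gamma_n$ is Lemma \ref{lem:pos}. By Proposition \ref{prop:regret}(i), it remains to prove that $\eps^{-1}\inf_{\mathcal A^n_N}\Reg\to\Gamma_n<\infty$.

Let $\mathcal U:=\{q\in\OO:0<\psi<L,\ \psi_z\ne0\}$, which is open, and fix $T$. Start the systems from states converging to $q\in\mathcal U$, under any policies in $\mathcal A^n_N$. By \eqref{eq:exp}, $(S,I)_{T\eps}$ is within $O(\eps^{3/2})$ of a deterministic point. By Proposition \ref{prop:reg}(ii), replacing it with that point changes $\psi$ by order $\eps^{3/4}$ in probability. Since $\psi_z$ is continuous, there are deterministic $c_N$ such that, in probability,
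$$\widehat\xi(Q_{T\eps})=c_N+\eps^{1/2}(\sigma\psi_z)(q)\,(B_T+o(1)).$$
Apply Proposition \ref{prop:post} to $\theta_N=(\xi_{T\eps}-c_N)/(\eps^{1/2}(\sigma\psi_z)(q))$ and integrate the tail probabilities. By \eqref{eq:G} and Fatou's lemma,
$$\liminf_N\eps^{-1}\E\,G(Q_{T\eps},\xi_{T\eps})\ge\ell(q):=\tfrac12\Sigma_n(T,\omega_n(q))\,(\sigma\psi_z)^2(q).$$
The sequences were arbitrary and $\ell$ is continuous. So this bound is uniform over policies and over starting points in compact subsets of $\mathcal U$.

Now let $\xi^N\in\mathcal A^n_N$ be used from $q_N$. In bounding $\liminf\Reg(\xi^N)/\eps$ we may pass to a subsequence and assume $\Reg(\xi^N)=O(\eps)$. Then $Q^N$ converges in law to $Q^\star$. Given $\mathcal F_t$, the continuation of $\xi^N$ is again a policy of the same class. Thus, for continuous $\varphi:\mathcal U\to[0,1]$ with compact support,
$$\eps^{-1}\E\,G(Q^N_{t+T\eps},\xi^N_{t+T\eps})\ge\E(\varphi\ell)(Q^N_t)-o(1).$$
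Integrate against $e^{-\lambda t}\d t$ and let $N\to\infty$. Then let $\varphi\uparrow\one_{\mathcal U}$ and $T\to\infty$. By \eqref{eq:ric} and Fatou's lemma, $\liminf\Reg(\xi^N)/\eps\ge\Gamma_n$.

\medskip
\emph{Step 2: a moving-window policy.} Take a smooth $\Phi$ on $[0,\infty)$, supported in some $[0,T]$, with $\Phi(0)=1$, and with $\Phi'(0)=0$ if $n=2$. Put $\Phi_a(u):=\Phi(au)$ and
$$\mathcal E(a,\omega):=\int_0^\infty\big(\Phi_a^2+\omega^{-2n}(\Phi_a^{(n)})^2\big)\,\d u=\frac1a\int_0^\infty\Phi^2\,\d u+\frac{a^{2n-1}}{\omega^{2n}}\int_0^\infty(\Phi^{(n)})^2\,\d u .$$
Then $\mathcal E(\omega,\omega)=\mathcal E(1,1)/\omega$. The functions $e^{-u}$ for $n=1$, and $e^{-u/\sqrt2}(\cos\frac u{\sqrt2}+\sin\frac u{\sqrt2})$ for $n=2$, give $\mathcal E(1,1)=\sqrt n$. Cutting them off, we can make $\mathcal E(1,1)$ arbitrarily close to $\sqrt n$.

We estimate $(S,I)$ by $(\widetilde S,\widetilde I)$ and the incidence $\beta SI$ by $\widetilde\iota$. For $n=1$ let $(\widetilde S,\widetilde I):=(S,I)$ and
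$$\widetilde\iota_t(a):=-\frac1{N\eps}\int_0^t\Phi_a'\Big(\frac{t-s}\eps\Big)\,\d A^1_s .$$
For $n=2$ let $\eps':=\eps^{4/3}$ and
\begin{gather*}
\widetilde I_t:=\min\Big(1-R_t,\ \frac{R_t-R_{t-\eps'}}{\alpha\eps'}\Big),\qquad\widetilde S_t:=1-R_t-\widetilde I_t,\\
\widetilde\iota_t(a):=\alpha\widetilde I_t-\frac1{N\alpha\eps^2}\int_0^t\Phi_a''\Big(\frac{t-s}\eps\Big)\,\d A^2_s .
\end{gather*}
Let $\widetilde\beta_t(a)$ be the projection of $\widetilde\iota_t(a)/(\widetilde S_t\widetilde I_t)$ onto $[0,\gamma]$, or $0$ if the denominator vanishes. Put $\widetilde Q_t(a):=(\widetilde S_t,\widetilde I_t,\widetilde\beta_t(a))$.

The bandwidth is chosen from earlier data. Fix $j\ge1$ and $T':=(j+1)T$. Let $a_j(q)$ be the projection of $\omega_n(q)$ onto $[1/j,j]$, with $a_j:=1$ off $\OO$. For $t\ge T'\eps$ set
$$\mathsf a_t:=a_j\big(\widetilde Q_{t-jT\eps}(1)\big),\qquad\widetilde Q_t:=\widetilde Q_t(\mathsf a_t),\qquad\xi_t:=\Pi\psi(\widetilde Q_t).$$
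For $t<T'\eps$ set $\xi_t:=\widehat\xi(q_0)$; this initial period contributes $o(\eps)$ to the regret. The policy belongs to $\mathcal A^n_N$.

In Steps 3 and 4 we condition on $\mathcal F_{t-T'\eps}$ and shift time, so that $t=T'\eps$ and the system starts from a given state $q$. The estimates are uniform in the control used before $t$. Constants may depend on $\Phi$ and $j$, and $\widetilde\iota_t$ means $\widetilde\iota_t(\mathsf a_t)$. The kernels $\Phi_{\mathsf a_t}((t-s)/\eps)$ are predictable in $s$, since they vanish until $\mathsf a_t$ is known.

\medskip
\emph{Step 3: a bound valid in every state.} We show that
\begin{equation}\label{eq:crude}
\E\,G(Q_t,\xi_t)\le K\min(1,\eps w_N(q)).
\end{equation}
The function $G$ is bounded, and $\eps w_N\ge1$ if $x=0$. If $y=0$, then $\widetilde I_t=0$ and $G=0$. So let $x,y\ge1/N$. For $s\le t$ we have $\E I_s^2\le\E I_s\le Ky$. Splitting the counts into compensators and martingales, we obtain
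\begin{equation}\label{eq:mom}
\begin{gathered}
\E|(S,I)_s-(x,y)|^2\le K\eps^2y,\qquad\E|(\beta SI)_s-xyz|^2\le K\eps y,\\
\E|I_s-y-sy(xz-\alpha)|^2\le K\eps^3y,\qquad\E|\widetilde I_t-I_t|^2\le K\eps^{8/3}y .
\end{gathered}
\end{equation}
The last bound uses $(\eps')^2=1/(N\eps')=\eps^{8/3}$ for $n=2$, and is trivial for $n=1$.

The martingale part of the integral defining $\widetilde\iota_t$ has variance at most $Ky/(N\eps^{2n-1})=K\eps y$. For its compensator use \eqref{eq:mom}, together with $\int\Phi_a'=-1$ for $n=1$, and $\int\Phi_a''=0$, $\int u\Phi_a''(u)\,\d u=1$ for $n=2$. This gives $\E|\widetilde\iota_t-xyz|^2\le K\eps y$. Furthermore,
$$xy\,|\widetilde\beta_t-z|\le|\widetilde\iota_t-xyz|+2\gamma|\widetilde S_t\widetilde I_t-xy| .$$
Hence both $q'=Q_t$ and $q'=\widetilde Q_t$ satisfy
$$\E\big[yD+D^2+x^2y^2|z'-z|^2\big]\le K\eps y,\qquad D:=|x'-x|+|y'-y| .$$
Lemma \ref{lem:mod} gives $\E|\psi(q')-\psi(q)|^2\le K\eps w_N(q)$ for both, and \eqref{eq:G} proves \eqref{eq:crude}.

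\medskip
\emph{Step 4: the sharp local bound.} Let the starting states converge to $q\in\OO$. We show that
\begin{equation}\label{eq:local}
\limsup_N\eps^{-1}\E\,G(Q_t,\xi_t)\le\ell_j(q),\qquad\ell_j:=\tfrac12\,\mathcal E(a_j,\omega_n)\,\sigma^2\psi_z^2\,\one_{\{0\le\psi\le L\}} .
\end{equation}
Insert \eqref{eq:exp} in the compensator of the integral defining $\widetilde\iota_t$, and integrate by parts. With $(x,y,z)$ the starting state, we find in both cases
$$\widetilde\iota_t-(\beta SI)_t=-\eps^{1/2}xy\sigma(z)\int_0^{T'}\Phi_{\mathsf a_t}(T'-u)\,\d B_u+\mathcal M+O(\eps),$$
where $\mathcal M$ is the martingale part of that integral. It is orthogonal to the Brownian term and is $O(\eps^{1/2})$ in $L^4$. Its variance is $\eps(c+o(1))\,\E\int(\Phi^{(n)}_{\mathsf a_t})^2$, with $c=xyz$ for $n=1$ and $c=y/\alpha$ for $n=2$. In both cases $c=(xy\sigma)^2\omega_n^{-2n}$. The same expansion for $\widetilde Q_{T\eps}(1)$ shows that $\mathsf a_t\to a_j(q)$ in probability. Therefore
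$$\eps^{-1}\E|\widetilde\iota_t-(\beta SI)_t|^2\to\big((xy\sigma)^2\,\mathcal E(a_j,\omega_n)\big)(q).$$

Let $\mathcal V$ be a small box around $q$. Both $Q_t$ and $\widetilde Q_t$ are within $O(\eps^{1/2})$ of the starting state in $L^4$. So they lie in $\mathcal V$ except on an event of probability $O(\eps^2)$, which we may discard. If $\psi(q)\notin[0,L]$, then $G(Q_t,\xi_t)=0$ off that event. Otherwise use \eqref{eq:G} and
$$|\psi(\widetilde Q_t)-\psi(Q_t)|\le\frac{\sup_{\mathcal V}|\psi_z|}{\inf_{\mathcal V}xy}\,|\widetilde\iota_t-(\beta SI)_t|+K_{\mathcal V}|\widetilde I_t-I_t|^{1/2}.$$
By \eqref{eq:mom}, the last term has second moment $O(\eps^{4/3})$. Shrinking $\mathcal V$ proves \eqref{eq:local}.

\medskip
\emph{Step 5: conclusion.} Return to the system started at $q_N$. For $t\ge T'\eps$, the event $\{\xi_t>\eta,\ I_t\le y_*\}$ forces $\widetilde I_t-I_t>y_*$. For earlier $t$ it forces $y_0-I_t>y_*$. By \eqref{eq:mom}, $\mathcal B_N(\xi)=O(\eps^2)$. Since $p\le2$, \eqref{eq:lyap} with $r=p$ and $a=\eps^p$ gives
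\begin{equation}\label{eq:UI}
\sup_N\ \E\int_0^\infty e^{-\lambda t}\min\big(\eps^{-1},w_N(Q^N_t)\big)^p\,\d t<\infty .
\end{equation}
By \eqref{eq:crude}, the variables $\eps^{-1}\E[G(Q^N_{t+T'\eps},\xi_{t+T'\eps})\mid\mathcal F_t]$ are then uniformly integrable for $e^{-\lambda t}\d t\otimes\P$. In particular $\Reg(\xi)=O(\eps)$, so $Q^N$ converges in law to $Q^\star$. While $Q^N_t$ is in a compact subset of $\OO$, \eqref{eq:local} bounds these variables by $\varphi(Q^N_t)+o(1)$, for any continuous $\varphi\ge\ell_j$. As $\ell_j$ is upper semicontinuous,
$$\limsup_N\eps^{-1}\Reg(\xi)\le\E\int_0^\infty e^{-\lambda t}\ell_j(Q^\star_t)\,\d t .$$

Let $w:=\sigma^{-4}(x^{-2}+y^{-1}\one_{\{x>x_c\}})$. By \eqref{eq:UI} and Fatou's lemma, $\E\int e^{-\lambda t}w(Q^\star_t)\,\d t<\infty$. Since $a_j$ lies between $1$ and $\omega_n$,
$$\mathcal E(a_j,\omega_n)\le K(1+\omega_n^{-2n})\le K/(\sigma^2x^2y),$$
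with $K$ independent of $j$. Thus $\ell_j\le K\rho^2/(\sigma^4x^2y)\le Kw$, and we may let $j\to\infty$ by dominated convergence. This also shows that $\Gamma_n<\infty$.

The set $\{\psi\in\{0,L\},\ \psi_z\ne0\}$ meets each line parallel to the $z$-axis in a countable set, so it is Lebesgue null. For $t>0$ the uncontrolled state has a density, by H\"ormander's condition \cite[Proposition A.2]{FF}. By Proposition \ref{prop:reg}(iv), so does $Q^\star_t$. We conclude that
$$\limsup_N\ \eps^{-1}\inf_{\mathcal A^n_N}\Reg\le\frac{\mathcal E(1,1)}{\sqrt n}\,\Gamma_n .$$
Letting $\mathcal E(1,1)\to\sqrt n$ completes the proof.
\end{proof}

\section{An Illustration for the Baseline Calibration}\label{sec:case}

The baseline parameters of \cite{FF}, with time in days, are $\alpha=1/18$, $\bar\beta=\vartheta=0.1$, $\gamma=0.16$, $L=\sigma_0=1$ and $\lambda=1/365$. Then $\lambda_0\approx6.3\cdot10^{-4}$ and $\lambda\approx2.7\cdot10^{-3}$, so Theorem \ref{thm:main} applies. It continues to apply for $\sigma_0\le2$. It does not cover the experiments of \cite{FF} with $\sigma_0=5$ and $\sigma_0=10$.

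To leading order, the mean squared error of the best estimate of $\beta$ is $\sigma^2d_nN^{-1/(2n)}$. An exact reading of $\beta$ taken $d_nN^{-1/(2n)}$ days earlier would have the same error, so this quantity is an information lag. At the state $(x,y,z)=(0.8,0.05,0.1)$ one has $d_1\approx264$ and $d_2\approx89$, which gives the following lags in days.

\begin{center}
\begin{tabular}{lccc}
 & $N=10^6$ & $N=10^7$ & $N=10^8$\\ \hline
Infections and removals observed & $0.26$ & $0.083$ & $0.026$\\
Only removals observed & $2.8$ & $1.6$ & $0.89$\\ \hline
\end{tabular}
\end{center}

These numbers evaluate the asymptotic formula and are not error bounds for finite $N$. Asymptotically, halving the loss per capita takes a population four times as large when infections are observed, and sixteen times as large when they are not. By \eqref{eq:Gamma}, the leading loss accrues only while the optimal lockdown is partial. Periods of no lockdown or of maximal lockdown do not contribute to it.

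\section{Conclusions}\label{sec:concl}

In the mean-reverting quadratic model, under Assumption \ref{ass} and from a fixed interior state, the continuum value of \cite{FF} is accurate to order $1/N$ for a planner who sees the transmission rate. No policy based on counts reaches this accuracy. The unavoidable loss has exact order $N^{-1/2}$ with complete case data and $N^{-1/4}$ with removal data. Moving-window estimates inserted in the continuum rule come arbitrarily close to the optimal constants.

We have not determined what happens when Assumption \ref{ass} fails, or when the initial number of infected stays bounded as $N$ grows. Extinction may then compete with the cost of estimation.

\appendix
\section{Technical results}\label{sec:app}

We write $f\asymp g$ if $f/g$ lies between two positive constants, and put $v:=ye^{\kappa z}$.

\begin{lemma}\label{lem:g}
\begin{itemize}
\item[(i)] For $m\ge1$ and $\delta>0$ there is a smooth $g\asymp\sigma^{-m}$ on $(0,\gamma)$ such that
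$$b(z,\xi)g'+\tfrac12\sigma^2g''+2\kappa\sigma^2|g'|\le(\delta+K\one_{\{\xi>\eta\}})\,g .$$
\item[(ii)] In the continuum model, $\E\rho(Q_t)\le Ke^{\lambda_1t}\rho(q)$ for every control. If $\{t:\xi_t>\eta\}$ has measure at most a constant $T_0$, the same bound holds for $\sigma^{-4}$ and for $\rho\sigma^{-4}$ in place of $\rho$, with $K$ depending on $T_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $g_0:=z^{-m}+(\gamma-z)^{-m}$. Since $-\vartheta z\le b\le\vartheta(\gamma-z)$, the left side evaluated at $g_0$ is at most $Kg_0$. If $\xi\le\eta$, then $b(0,\xi)\ge\vartheta\bar\beta/2$ and $b(\gamma,\xi)\le\vartheta(\bar\beta-\gamma)<0$. The left side is then negative near both endpoints, hence bounded above. Take $g=1+cg_0$ with $c$ small.

(ii) Since $\kappa\vartheta=x_c$ and $x_c\bar\beta=\alpha$,
$$\mathcal G^\xi v=\big(z(x-x_c)-\kappa k\xi+\tfrac12\kappa^2\sigma^2\big)v .$$
The region $\{x<x_c+\eta\}$ is invariant. In it $\rho\asymp v$ and $\mathcal G^\xi v\le(\gamma\eta+\lambda_0)v$. Take $m=4$ and $\delta$ small in (i). By \eqref{eq:const}, $\mathcal G^\xi f\le(\lambda_1+K\one_{\{\xi>\eta\}})f$ holds for $f=vg$ in this region, and for $f=g$ everywhere. The associated nonnegative supermartingales give the bounds. For starting points outside the region, use also $\rho(Q_t)\le1=\rho(q)$.
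\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
\emph{Step 1: first derivatives.} Fix a path $\beta$ and let $X_t=(S_t,\log I_t)$. The linearization of \eqref{eq:SI} is $\dot u_1=-\beta Iu_1-\beta SIu_2$, $\dot u_2=\beta u_1$. For $c\in(0,1]$, the norm $|u_1|+c|u_2|$ grows at rate at most $\gamma(I/c+c)$. Recall that $\int I\le1/\alpha$, and note that the vector field has bounded second derivatives in $X$. By variation of constants, for each $\delta>0$,
\begin{equation}\label{eq:flow}
|D_XX_t|+|D_X^2X_t|\le K_\delta e^{\delta t},\qquad|X_t-X_t'|\le K_\delta e^{\delta t}\int_0^t|\beta_s-\beta_s'|\,\d s .
\end{equation}
Here $X'$ has the same initial value and is driven by $\beta'$; for this bound, interpolate linearly between the two paths. Fix $\delta<(\lambda-\lambda_1)/2$, and let $F(X,\beta):=\int_0^\infty e^{-\lambda t}(I_t/\bar y)^2\d t$. Since $I^2\le\rho$, Lemma \ref{lem:g}(ii) gives, for every control,
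\begin{equation}\label{eq:F}
\E\big[F+|D_XF|+|D^2_XF|\big]\le K\rho(q).
\end{equation}
Thus $V\le K\rho$, and the local Lipschitz constant of $V$ in $X$ is at most $K\rho$.

Two solutions of \eqref{eq:beta} with the same control stay ordered, so $\E|\beta_t-\beta'_t|=|z-z'|e^{-\vartheta t}$. By \eqref{eq:flow}, the Lipschitz constant of $V$ in $z$ is at most $K\int_0^\infty e^{-(\lambda-\delta)t}\min(1,ye^{\gamma t})\,\d t$. This is bounded and tends to zero with $y$, which gives (iii) once $V_z$ is known to exist.

\medskip
\emph{Step 2: the equation.} By dynamic programming, $V$ is a viscosity solution of \eqref{eq:HJB} \cite[Section 4.3]{Pham}. We use the following theorem of Ishii \cite{Ishii}: a continuous viscosity subsolution of a linear degenerate elliptic equation, with smooth coefficients and continuous right side, is a subsolution in distributions.

A test function touching $V$ has gradient bounded by the local Lipschitz constant. So \eqref{eq:HJB} bounds $V_{zz}$ locally from both sides, in the viscosity sense and hence in distributions. Thus $V_z$ exists. It is continuous, being the locally uniform limit of its difference quotients. Now \eqref{eq:HJB} is a linear equation $YV+\frac12\sigma^2V_{zz}=f$ with $f$ continuous, and so it holds almost everywhere.

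We prove $|V_z|\le K\rho$. Only $y\le y_*$ needs attention. For almost every such $(x,y)$, the bounded function $\zeta:=V_z(x,y,\cdot)$ satisfies
$$\big|\tfrac12\sigma^2\zeta'+\widetilde b\,\zeta\big|\le K_0\rho,\qquad\widetilde b:=b(z,k\zeta^+/2).$$
There are constants $c>0$ and $z_1<z_2$ with $\widetilde b\ge c$ on $(0,z_1]$ and $\widetilde b\le-c$ on $[z_2,\gamma)$. Suppose $|\zeta|>2K_0\rho/c$ at a point of $(0,z_1]$. Then $|\zeta|'\le-c|\zeta|/\sigma^2$ to the left of that point, so $\zeta$ is unbounded, a contradiction. The same argument works on $[z_2,\gamma)$, and Gronwall's lemma covers $[z_1,z_2]$. Hence $|V_z|\le K\rho$, and \eqref{eq:HJB} gives $|V_{zz}|\le K\rho\sigma^{-2}$.

Fix $c_0$ so small that $\sigma\asymp\sigma(z)$ within distance $c_0\sigma(z)$ of $z$. Comparing $V_z$ with its difference quotient of step $r\le c_0\sigma(z)$, we get
$$|V_z(X,z)-V_z(X',z)|\le K\rho_*\big(|X-X'|/r+r\sigma^{-2}(z)\big).$$
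The choice $r=c_0\sigma(z)|X-X'|^{1/2}$ proves (ii).

\medskip
\emph{Step 3: It\^o's formula and the optimal state.} Let $V^m$ be mollifications of $V$. Since $D_XV$ and $V_{zz}$ are locally bounded, $YV^m+\frac12\sigma^2V^m_{zz}$ differs from the mollification of $f$ by a term tending to zero locally uniformly. Also $V^m_z\to V_z$ locally uniformly. Passing to the limit in It\^o's formula gives, under any control,
\begin{equation}\label{eq:ito}
\d V(Q_t)=\big(\lambda V(Q_t)-C(I_t,\xi_t)+G(Q_t,\xi_t)\big)\d t+(\sigma V_z)(Q_t)\,\d W_t .
\end{equation}
The pair $(S,I)$ is a nonanticipative functional of $\beta$. Girsanov's theorem therefore gives existence and uniqueness in law for the closed loop until $\beta$ leaves a compact interval. Comparison with the constant controls excludes reaching $0$ or $\gamma$. As $\int_0^t\sigma^{-2}(\beta_s)\,\d s$ is finite under both the controlled and the uncontrolled law, these laws are equivalent on $[0,t]$. This proves (iv).

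\medskip
\emph{Step 4: second differences.} Let $(\xi,\beta)$ be the closed-loop control and rate from $(X,z)$. By (iii), $\xi_t>\eta$ for a total time of at most $1/(\alpha y_*)$. For $\theta\in[-1,1]$, let $Q^\theta$ start from $(X+\theta h,z)$ and be driven by this same $\beta$. Let $\rho_*$ be the supremum of $\rho$ on $[X-h,X+h]$. By \eqref{eq:ito},
\begin{multline*}
V(X+h,z)+V(X-h,z)-2V(X,z)\\
=\E\big[F(X+h,\beta)+F(X-h,\beta)-2F(X,\beta)\big]-\sum_\pm\E\int_0^\infty e^{-\lambda t}G(Q^{\pm1}_t,\xi_t)\,\d t .
\end{multline*}
The first term is $O(\rho_*|h|^2)$ by \eqref{eq:F}. For the term with the plus sign, put
$$\Delta_t:=V(Q^1_t)-V(Q^0_t),\quad\Psi_t:=\psi(Q^1_t)-\psi(Q^0_t),\quad U_t:=|h|e^{\delta t}\int_0^1\rho(Q^\theta_t)\,\d\theta .$$
We have $G(Q^1,\xi)\le\frac12\Psi^2\le K|\Psi|$, and $|\Delta|\le KU$ by Step 1. By \eqref{eq:ito}, $\Delta$ has diffusion coefficient $\sigma(\beta)\Psi/k$ and a drift of modulus at most $K(U+|\Psi|)$. Note that $|(\sigma^{-2})'|\le K\sigma^{-3}$ and $|(\sigma^{-2})''|\le K\sigma^{-4}$. The drift of $e^{-\lambda t}\sigma^{-2}(\beta_t)\Delta_t^2$ is therefore at least
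$$e^{-\lambda t}\big(k^{-2}\Psi^2-K\sigma^{-2}U|\Psi|-K\sigma^{-3}U^2\big)\ge e^{-\lambda t}\big(\tfrac12k^{-2}\Psi^2-K\sigma^{-4}U^2\big).$$
Its diffusion coefficient is $O(\sigma^{-2})$, so by Lemma \ref{lem:g}(ii) the stochastic integral is a martingale. The same lemma and $\rho^2\le\rho$ give
$$\E[\sigma^{-4}(\beta_t)U_t^2]\le K|h|^2e^{(\lambda_1+2\delta)t}\rho_*\sigma^{-4}(z).$$
Taking expectations and letting $t\to\infty$, we obtain $\E\int e^{-\lambda t}\Psi_t^2\,\d t\le K|h|^2\rho_*\sigma^{-4}(z)$. The minus sign is treated identically.

So the second differences of $V(\cdot,z)$ are at most $K|h|^2\rho_*\sigma^{-4}$ in modulus. Being locally both semiconvex and semiconcave, $V(\cdot,z)$ is locally $C^{1,1}$, with the stated bound. As in Step 2, $D_XV$ is then continuous on $\OO$. Finally, \eqref{eq:HJB} shows that $V_{zz}$ is continuous.
\end{proof}

\begin{lemma}\label{lem:lyap}
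Inequality \eqref{eq:lyap} holds for all $\xi\in\mathcal A^0_N$, $a>0$ and $r\in\{1,p\}$.
\end{lemma}

\begin{proof}
For a large constant $m_1$, let $u:=(v+m_1/N)^{-r}$ and $\theta:=v/(v+m_1/N)\in[0,1)$. A jump changes $v+m_1/N$ by the relative amount $\pm\theta/(Ny)$, whose modulus is at most $e^{\kappa\gamma}/m_1$. Hence
$$Y_Nu/u=-r\theta(xz-\alpha)+O(1/m_1),\qquad u_z/u=-r\kappa\theta,\qquad u_{zz}/u\le r^2\kappa^2 .$$
For $x>x_c$ it follows that
$$\mathcal G^\xi_Nu/u\le-r\theta\big(z(x-x_c)-\kappa k\xi\big)+r^2\lambda_0+K/m_1\le r\kappa k\xi+r^2\lambda_0+K/m_1 .$$
The indicator of $\{x>x_c\}$ can only decrease at a jump. Also $Y_N(x+1/N)^{-2r}\le Ky\,(x+1/N)^{-2r}$. Take $g$ from Lemma \ref{lem:g}(i) with $m=4r$, and set
$$f_0:=g(z)\big((x+1/N)^{-2r}+\one_{\{x>x_c\}}u\big).$$
The term $2\kappa\sigma^2|g'|$ in that lemma covers the cross term $\sigma^2u_zg'$. For $\delta$ small and $m_1$ large, \eqref{eq:const} gives
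$$\mathcal G^\xi_Nf_0\le(\lambda_1+K\one_{\{\xi>\eta\}}+Ky)f_0\le\big(\lambda_1+K\one_{\{\xi>\eta,\,y\le y_*\}}+K_1y\big)f_0 .$$

Let $f:=e^{m_2(x+y)}f_0$. Infections do not change the new factor, and removals multiply it by $e^{-m_2/N}$ without decreasing $f_0$. For $N\ge m_2$ this adds at most $-\frac12m_2\alpha y$ to the bracket. We choose $m_2$ so as to cancel $K_1y$. Since $f\asymp w_N^r$ uniformly in $N$, we may also multiply $f$ by a constant so that $f\ge w_N^r$.

For $\varphi:=\log(1+af)$, concavity gives
$$\mathcal G^\xi_N\varphi\le\frac{af}{1+af}\big(\lambda_1+K\one_{\{\xi>\eta,\,y\le y_*\}}\big)\le\lambda_1\varphi+K\one_{\{\xi>\eta,\,y\le y_*\}} .$$
By Dynkin's formula and localization, $(\lambda-\lambda_1)\E\int e^{-\lambda t}\varphi(Q^N_t)\,\d t\le af(q_N)+K\mathcal B_N(\xi)$. The numbers $f(q_N)$ are bounded.
\end{proof}

\begin{lemma}\label{lem:mod}
Let $q\in\OO$, and let $q'$ satisfy $x',y'\ge0$, $x'+y'<1$ and $z'\in[0,\gamma]$. Put $D:=|x'-x|+|y'-y|$. Let $\nu:=1/y$ if $x>x_c$, and $\nu:=1$ otherwise. Then
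$$|\psi(q')-\psi(q)|^2\le\frac{K\nu^2}{x^2\sigma^4(z)}\big(yD+D^2+x^2y^2|z'-z|^2\big).$$
\end{lemma}

\begin{proof}
We have $\rho(q')\le K(y\nu+D)$. This is trivial for $x>x_c$; for $x\le x_c$, either $\rho(q')=y'$ or $D\ge\eta$. Suppose that $D\le xy/2$ and $|z'-z|\le c_0\sigma(z)$. Then $q'\in\OO$, $|X'-X|\le2D/y\le1$, and $\rho\le Ky\nu$ between the two points. Proposition \ref{prop:reg} bounds the left side by $Ky^2\nu^2(\sigma^{-2}D/y+\sigma^{-4}|z'-z|^2)$, as required. In the remaining case $|\psi|\le K\rho$ bounds it by $K\nu^2(y^2+D^2)$, and either $y^2\le4D^2/x^2$ or $y^2\le Ky^2|z'-z|^2/\sigma^2$.
\end{proof}

\begin{lemma}\label{lem:pos}
For every $q_0\in\OO$, the constants $\Gamma_1$ and $\Gamma_2$ are strictly positive.
\end{lemma}

\begin{proof}
Otherwise $Q^\star$ almost surely avoids the open set $\mathcal U=\{0<\psi<L,\ \psi_z\ne0\}$. The uncontrolled rate is a nondegenerate diffusion on $(0,\gamma)$. By Proposition \ref{prop:reg}(iv), the support of the law of $\beta^\star$ on a bounded interval thus contains every continuous path in $(0,\gamma)$ starting at $z_0$. So every solution of \eqref{eq:SI} from $q_0$ driven by such a path avoids $\mathcal U$.

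Choose a path with $\int_0^\infty(\gamma-\beta_t)\,\d t<\infty$. Along it $I_t\to0$ and $S_t\downarrow x_\infty>0$. Moreover $x_\infty<\alpha/\gamma$, since otherwise $\log I$ would be bounded below. By altering the path just before time $t$, we see that the whole line $\{(S_t,I_t)\}\times(0,\gamma)$ misses $\mathcal U$. For large $t$ we have $\psi<L$ on this line, so $\psi^+$ is constant on it. Hence $V(S_t,I_t,\cdot)$ is affine or nonincreasing.

Let $\beta^0$ be the uncontrolled rate started at $z$. We claim that, as $(x,y)\to(x_\infty,0)$,
$$\frac{V(x,y,z)}{y^2}\to\phi(z):=\frac1{\bar y^2}\,\E\int_0^\infty\exp\Big(-\lambda t+2\int_0^t(x_\infty\beta^0_s-\alpha)\,\d s\Big)\d t .$$
Indeed, from a state with $x\gamma<\alpha$ one has $I_t\le y$ and $|S_t-x|\le\gamma yt$. So the cost of $\xi\equiv0$, divided by $y^2$, tends to $\phi(z)$. Any control doing at least as well has $\E\int e^{-\lambda t}\xi_t^2\,\d t=O(y^2)$. For such controls $\E|\beta^0_t-\beta_t|=k\int_0^te^{-\vartheta(t-s)}\E\xi_s\,\d s\to0$. Bounded convergence then gives $\E F/y^2\to\phi(z)$, and the claim follows.

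Thus $\phi$ is affine or nonincreasing. It is nondecreasing by comparison, so it is affine. By the Feynman--Kac formula,
$$\vartheta(\bar\beta-z)\phi'+(2x_\infty z-2\alpha-\lambda)\phi+\bar y^{-2}=0,\qquad z\in(0,\gamma).$$
The coefficient of $z^2$ forces $\phi'=0$, and that of $z$ then forces $\phi=0$. This contradicts $\phi>0$.
\end{proof}

\end{document}
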